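# Minimax-Optimal Gaussian Approximation for Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements for Q-learning rest on a Gaussian approximation of the averaged iterate. Along a trajectory of length $n$, the approximation error has order $n^{-1/4}$ for the best polynomial stepsize. Its optimal dependence on the number of state-action pairs, the discount factor $\gamma$ and the smallest visitation frequency $\rho$ has remained open. We determine the best error that any estimator can achieve. For an entry of the Q-function, bounded mixing time and large $n$, the minimax Wasserstein error is
$$\frac{1}{(1-\gamma)^2\rho\sqrt n}$$
up to logarithmic factors, with no further dependence on the number of pairs. This error is attained by averaged constant-stepsize Q-learning in which each pair is updated with the successor seen at its previous visit. We also prove a Berry–Esseen bound over hyperrectangles for any number of entries. The lower bound holds for all estimators, and it persists under synchronous sampling.

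## 1 Introduction

Q-learning [WD92] estimates the optimal action-value function $Q^\star$ from observed transitions. When optimal actions are unique, its Polyak–Ruppert average is asymptotically Gaussian with the efficient covariance [LYL+23, Liu26a]. Before building a confidence interval from this limit, one needs to know its accuracy for the problem at hand. That problem may have many state-action pairs, rarely visited pairs and a long horizon.

For asynchronous Q-learning, the first bounds had order $n^{-1/6}$, in Wasserstein distance [Liu26a] and over hyperrectangles [RSUN26]. Liu [Liu26b] then proved that the sharp Wasserstein rate with polynomial stepsizes is $n^{-1/4}$, whereas synchronous sampling allows $n^{-1/2}$. The difference comes from a bias created by Markovian sampling. The exponent $1/4$ also appears for Markovian linear recursions [SSMN25, WWR25] and in higher-order Wasserstein distances [ZX26]. Faster rates are known for linear recursions with independent data [BMNS26], and for scalar Markovian recursions after a model-dependent centering and scaling [CQZ26].

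These rates are sharp, at most, in $n$. The first problem left open in [Liu26b] is the optimal dependence on the size of the MDP, the discount factor and the exploration parameter. The same paper asks how asynchronous and synchronous sampling compare at an equal sample budget. We study the following question.

> *As a function of the sample size, the number of pairs, the discount factor and the amount of exploration, how close to its Gaussian limit can an estimator of $Q^\star$ be, and can Q-learning get that close?*

### 1.1 Overview of Main Results

Let $H=(1-\gamma)^{-1}$, let $\rho$ be the smallest visitation frequency, and let $\tau$ be the mixing time. Consider any collection of entries of $Q^\star$ whose limiting variances are at most $v$ and whose limiting covariance has smallest eigenvalue of order $v$. Theorem 3.1 bounds the Gaussian approximation error over hyperrectangles by
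$$\widetilde O\left(\frac{H^2}{\rho}\sqrt{\frac{\tau}{nv}}\right).$$
At the largest possible variance, $v\asymp H^3/\rho$, this is $\widetilde O(\sqrt{H\tau/(n\rho)})$. For a fixed MDP satisfying the assumptions of [Liu26b], the theorem gives $\widetilde O(n^{-1/2})$ for the whole table, both in Wasserstein distance and over hyperrectangles.

Theorem 3.2 shows that every estimator has error $\Omega(H^2/(\rho\sqrt{nv}))$, already for one entry and $\tau\le5$. The upper bound is therefore optimal jointly in $n$, $\gamma$, $\rho$ and $v$, whatever the number of pairs. Theorem 4.1 gives the same lower bound for synchronous sampling.

The upper bound has three ingredients.

1. We lag each update by one visit, which makes the averaged error a martingale in reverse time. This rests on the classical spanning-tree law of the last exits of a Markov chain [AT89, CGLL18, KLS24]. The stored table is the one used in Dyna [Sut90]. Reverse-time arguments also underlie reverse experience replay [KNJN21, ACJ+21] and Peng's analysis of TD learning [Pen26].
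2. The weights of this martingale are random. We bound their fluctuations with no loss in the dimension or in $H$.
3. We prove a Berry–Esseen bound at nearly the root-$n$ rate for high-dimensional martingales whose quadratic variation is random but concentrated on every time interval.

**Remark 1.1.** The upper bound concerns the lagged recursion, with a stepsize tuned to the problem parameters. It does not contradict the lower bound in [Liu26b], and it does not give the parameter dependence of the unlagged recursion. It holds above a polynomial sample-size threshold, which we have not optimized. We do not claim that the factor $\sqrt\tau$ is necessary.

## 2 Preliminaries

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with deterministic rewards in $[0,1]$. We write $x=(s,a)$ for a pair and $d$ for the number of pairs. Put $V(q)(s)=\max_a q(s,a)$ and $V^\star=V(Q^\star)$. A fixed behavior policy generates the Markov chain $x_t=(s_t,a_t)$, with kernel $K$ and stationary law $\mu$.

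**Assumption 2.1 (Mixing and exploration).** There are $\rho>0$ and an integer $\tau\ge1$ such that $\min_x\mu(x)\ge\rho$ and $\max_x\|K^\tau(x,\cdot)-\mu\|_{\rm TV}\le1/4$.

For an optimal deterministic policy $\pi^\star$, let $P^\star$ be the induced transition matrix on pairs. Define
$$G=(I-\gamma P^\star)^{-1},\qquad \sigma^2(x)=\gamma^2\operatorname{Var}_{P(\cdot\mid x)}V^\star,\qquad \Sigma_\infty=G\operatorname{diag}(\sigma^2/\mu)G^\top .$$
This is the limiting covariance in [Liu26b]. Let $Z_\infty\sim\mathcal N(0,\Sigma_\infty)$.

**Notation.** We write $W_1$ for the Wasserstein distance with Euclidean cost, and
$$d_{\mathcal R}(X,Z)=\sup_A|\mathbb P(X\in A)-\mathbb P(Z\in A)|,$$
where $A$ ranges over products of intervals. Functions of pairs are column vectors, with standard basis $\mathbf u_x$, and measures are row vectors. Thus $\mu f=\sum_x\mu(x)f(x)$. Products and powers of functions are pointwise. We put $\ell=\log(en)$. The constants $c,C$ are universal, and $C$ may change between occurrences.

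## 3 Main Results

Besides $Q_t$, the algorithm stores one state $M_t(x)$ for each pair. At time $t$ it reads $\hat s_t=M_t(x_t)$ and sets
$$Q_{t+1}(x_t)=(1-\alpha_{x_t})Q_t(x_t)+\alpha_{x_t}\{r(x_t)+\gamma V(Q_t)(\hat s_t)\},\qquad M_{t+1}(x_t)=s_{t+1}.\tag{3.1}$$
Other entries are unchanged. Ordinary Q-learning uses $s_{t+1}$ in place of $\hat s_t$. The initial pair, the table $M_0$ and $Q_0\in[0,H]^d$ are arbitrary. We study
$$\Delta_t=Q_t-Q^\star,\qquad \bar Q_n=\frac1{n-n_0}\sum_{t=n_0+1}^nQ_t,\qquad X_n=\sqrt n(\bar Q_n-Q^\star).$$

### 3.1 Assumptions

**Assumption 3.1.** For some $\kappa\in(0,1]$, we have $V^\star(s)-Q^\star(s,a)\ge\kappa$ whenever $a\ne\pi^\star(s)$.

Under Assumption 2.1, this is equivalent to the quadratic remainder condition of [Liu26b], as shown there.

Let $F$ be a $p\times d$ matrix whose rows are probability vectors. For example, $F$ may select one entry, the optimal values, or the whole table. Put $\Gamma=F\Sigma_\infty F^\top$. By Lemma A.5, its diagonal entries are at most $\bar v:=H^3/\rho$.

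**Assumption 3.2.** For some $0<v\le\bar v$ and $\chi\ge1$, we have $\max_i\Gamma_{ii}\le v$ and $\Gamma\succeq(v/\chi)I$.

The full matrix $\Sigma_\infty$ may be singular, so deterministic transitions are allowed. Set
$$\epsilon=\frac{H^2}{\rho}\sqrt{\frac{\tau}{nv}},\qquad \alpha=\frac1H\sqrt{\frac v{n\tau}},\qquad n_0=\lceil\ell^2\epsilon n\rceil .$$
We allow any deterministic stepsizes with $\alpha\rho/\mu(x)\le\alpha_x\le\alpha$, and put
$$\Lambda=\max_x\frac{\alpha_x\mu(x)}{\alpha\rho},\qquad \Theta=\frac{2H\tau\Lambda\ell}{\kappa}.$$
The common stepsize $\alpha_x=\alpha$ is always admissible. If a vector $\hat\mu$ with $\hat\mu\le\mu\le2\hat\mu$ is available, then $\rho=\min\hat\mu$ and $\alpha_x=\alpha\rho/\hat\mu(x)$ give $\Lambda\le2$.

### 3.2 Upper Bound

**Theorem 3.1.** *There are universal constants $c_0,C$ with the following property. Under Assumptions 2.1, 3.1 and 3.2, if $\epsilon\le\Theta^{-c_0}$, then*
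$$d_{\mathcal R}(FX_n,FZ_\infty)\le(\chi\ell)^C\,\frac{H^2}{\rho}\sqrt{\frac\tau{nv}},\qquad W_1(FX_n,FZ_\infty)\le(p\chi\ell)^C\,\frac{H^2}{\rho}\sqrt{\frac\tau n}.$$

The gap $\kappa$ and the ratio $\Lambda$ enter only through the threshold. When $v\asymp\bar v$, the threshold asks that $n\rho$ exceed a power of $\Theta$. We outline the proof here and give it in Appendix A.

**The reverse martingale.** Let $\hat x_t=(\hat s_t,\pi^\star(\hat s_t))$ and
$$\xi_t=r(x_t)+\gamma V^\star(\hat s_t)-Q^\star(x_t),\qquad B_t=I-\alpha_{x_t}\mathbf u_{x_t}(\mathbf u_{x_t}-\gamma\mathbf u_{\hat x_t})^\top .$$
Near $Q^\star$, the recursion is $\Delta_{t+1}=B_t\Delta_t+\alpha_{x_t}\xi_t\mathbf u_{x_t}$. For a row $w$ of $F$, define
$$g_n=w,\qquad g_t=w\mathbf 1\{t>n_0\}+g_{t+1}B_t,\qquad h_t(x)=\alpha_xg_{t+1}(x).\tag{3.2}$$
Then $\sum_{t>n_0}w\Delta_t$ equals $\sum_th_t(x_t)\xi_t$ up to a negligible term. The weight $h_t$ depends only on later updates. Because of the lag, $\xi_t$ is centered given those updates when the chain is stationary.

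**The weights.** Recursion (3.2) transports mass backward in time along $\pi^\star$. An energy inequality shows that this mass fluctuates no more than a Poisson field with atoms of size $H\tau/\rho$, up to logarithms and lower-order terms. The relative excess variance is therefore at most of order $\alpha\tau\bar v/v$. The two ends of the averaging window cost $H/(\alpha\rho n)$. Our stepsize makes both quantities equal to $\epsilon$.

**The quadratic variation.** The part of the quadratic variation that is linear in the weight fluctuation appears to have relative size $\sqrt\epsilon$. Conservation of mass makes it telescope on long intervals. This gives the concentration required by our martingale bound, Proposition A.4.

### 3.3 Lower Bound

The hard instance has three special states $\mathsf O,\mathsf A,\mathsf B$ and $d/3-3$ further states. The behavior policy is uniform over three actions.

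- *Go* pays $1/2$. From $\mathsf O$ it leads to $\mathsf B$ with probability $\theta$ and to $\mathsf A$ otherwise. From $\mathsf A$ and $\mathsf B$ it leads to $\mathsf O$. Elsewhere it leaves the state unchanged.
- *Stay* leaves the state unchanged. It pays $1$ at $\mathsf B$ and $0$ elsewhere.
- *Reset* pays $0$. It leads to each special state with probability $9\rho$, and otherwise to a uniformly chosen further state.

The target is $q(\theta)=Q^\star(x^\circ)$, where $x^\circ=(\mathsf O,\textit{go})$. A rare transition amplified by discounting is also the mechanism in the estimation lower bound of [AMK13].

**Theorem 3.2.** *There is a universal $c>0$ with the following property. Let $\gamma\ge1/2$, $\rho\le1/(54H)$ and $0<v\le H^3/\rho$. Let $d$ be a multiple of $3$ in $[12,1/(3\rho)]$, and suppose $H^2/(\rho\sqrt{nv})\le c$. There are two values $\theta_\pm$ whose instances satisfy Assumptions 2.1 and 3.1 with $\tau=5$ and $\kappa=1/4$, and have $v_\pm:=\Sigma_\infty(x^\circ,x^\circ)\in[cv,v]$. For a suitable common initial law, every estimator $\hat q$ based on $n$ transitions satisfies*
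$$\max_\pm d_{\mathcal R}\big(\sqrt n(\hat q-q(\theta_\pm)),\mathcal N(0,v_\pm)\big)\ge\frac{cH^2}{\rho\sqrt{nv}},$$
$$\max_\pm W_1\big(\sqrt n(\hat q-q(\theta_\pm)),\mathcal N(0,v_\pm)\big)\ge\frac{cH^2}{\rho\sqrt n}.$$
*Here the law of $\hat q$ is taken under $\theta_\pm$.*

The estimator may be model-based and may know everything except the sign. If it were too close to both Gaussian targets, it would distinguish $\theta_+$ from $\theta_-$ better than the full data can. The argument is related to the classical fact that first-order efficiency fixes an estimator's skewness [Pfa79].

**Corollary 3.3.** *Fix $\gamma,\rho,v,d$ as in Theorem 3.2. Consider all instances with these parameters, $\tau=5$, $\kappa=1/4$, and a designated entry whose limiting variance lies in $[cv,v]$. Once $n$ is large enough for both theorems to apply, the minimax errors for that entry are*
$$\widetilde\Theta\left(\frac{H^2}{\rho\sqrt{nv}}\right)\ \text{in }d_{\mathcal R},\qquad \widetilde\Theta\left(\frac{H^2}{\rho\sqrt n}\right)\ \text{in }W_1 .$$
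*Recursion (3.1) with a common stepsize attains both. Only universal constants and powers of $\log n$ are hidden.*

## 4 Synchronous Sampling

Suppose a generative model supplies $n/d$ independent successors for each pair, so the total budget is again $n$. The Gaussian target is $\mathcal N(0,\Sigma_\infty)$ with $\mu\equiv1/d$.

**Theorem 4.1.** *Let $\gamma\ge1/2$, let $d\ge12$ be a multiple of $3$, let $0<v\le H^3d$, and suppose $H^2d/\sqrt{nv}\le c$. There are two MDPs with gap at least $1/4$ and $v_\pm\in[cv,v]$ for which both lower bounds of Theorem 3.2 hold under synchronous sampling, with $\rho$ replaced by $1/d$.*

When $\rho\asymp1/d$ and $\tau$ is bounded, Theorem 3.1 matches this bound up to logarithms. At an equal sample budget, the guarantee from one such trajectory is therefore as good as the best worst-case guarantee from synchronous samples.

## 5 Conclusion and Future Work

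We identified the minimax Gaussian approximation error for $Q^\star$ in the sample size, the discount factor, the exploration parameter and the variance. A small change to Q-learning attains it. We do not know the optimal dependence on the mixing time, or the smallest sample size at which the rate sets in. It would also be useful to select the stepsize from the data and to remove the dependence on $\chi$.

## A Proof of Theorem 3.1

We deduce the theorem from four propositions, proved in Sections A.1–A.4. The lemmas in Section A.5 do not depend on these propositions.

**Scales.** Put
$$\eta=\alpha\rho,\qquad L=H/\eta,\qquad T=H\tau/\rho,\qquad\delta=\alpha\tau,\qquad m_*=\lceil\epsilon^2n\rceil .$$
The definitions give
$$L=\epsilon n,\qquad T=\delta L,\qquad\delta\bar v=\epsilon v,\qquad T\bar v=\epsilon^2nv.\tag{A.1}$$
In particular $\alpha\le\delta\le\epsilon$ and $T\le m_*$. Each of $H,\tau,p,d,1/\rho,\epsilon^{-2}$ is at most $n$, and $1/n\le v\le\bar v\le n^3$. Lemma A.9 supplies an even integer $m$, equal to $T$ up to logarithms.

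**Conventions.** A quantity is *negligible* if it is at most $n^{-q}$, for a universal $q$ that we take as large as needed. An event is *likely* if its complement has negligible probability. Union bounds over polynomially many rows, times and intervals are implicit.

We write $a\lesssim b$ for $a\le C\ell^Cb$, and $a\preccurlyeq b$ for $a\le\Theta^Cb$. These constants may depend on $q$. The constant $c_0$ is chosen last. Thus $a\preccurlyeq\sqrt\epsilon\,b$ implies $a\le b$, and $n$ exceeds any required universal constant.

All objects other than $Q_t$, $\Delta_t$ and $X_n$ are built from a two-sided stationary trajectory. We write $\omega_t=(x_t,\hat s_t)$. Reverse martingales refer to the decreasing filtration $(\mathcal G_t)$ of Lemma A.6 unless another is specified.

**Deterministic weights.** Let $\beta_x=\alpha_x\mu(x)\in[\eta,\Lambda\eta]$ and
$$\Phi=\mathbb EB_t=I-\operatorname{diag}(\beta)(I-\gamma P^\star).$$
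This matrix is nonnegative, and $\|z\Phi^k\|_1\le e^{-k/L}\|z\|_1$ for row vectors $z$. For a row $w$ of $F$, define $\bar g_t,\bar h_t$ by (3.2) with $\Phi$ in place of $B_t$. Set
$$y_t=g_t-\bar g_t,\qquad\nu=wG,\qquad g^\star(x)=\nu(x)/\beta_x,\qquad h^\star(x)=\nu(x)/\mu(x).$$
Then $g^\star=w\sum_{k\ge0}\Phi^k$. It follows that
$$\|g^\star\|_1\le L,\qquad 0\le\bar g_t\le g^\star,\qquad 0\le\bar h_t\le h^\star\le H/\rho .$$
For $n_0<t\le n-n_0$, the difference $g^\star-\bar g_t=g^\star\Phi^{n-t+1}$ has negligible norm.

For a function $u$, write $\sigma_u^2(x)=\gamma^2\operatorname{Var}_{P^\star(x,\cdot)}u$. Thus $\sigma^2=\sigma^2_{Q^\star}$, where $Q^\star=Gr$. Let $t_1=\lceil n_0/2\rceil$.

**Proposition A.1 (Expansion).** *The algorithm can be coupled with the stationary trajectory so that the following is likely. For every row $w$,*
$$\Big|\sum_{t=n_0+1}^nw\Delta_t-\sum_{t=t_1}^{n-1}h_t(x_t)\xi_t\Big|\le1 .$$

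**Proposition A.2 (Weights).** *Fix a row $w$, a Hilbertian seminorm $\|\cdot\|_*\le\|\cdot\|_1$ on row vectors, and $u=Gf$ with $f\ge0$. The following bounds are likely, simultaneously for $t\in[t_1,n]$ and intervals $J\subset[t_1,n)$:*
$$\|g_t\|_1\le14L,\qquad\text{and hence}\quad 0\le h_t\le14H/\rho\ \text{ for }t<n,\tag{A.2}$$
$$\|y_t\|_*\lesssim\Big(T\sum_xg^\star(x)\|\mathbf u_x^\top\|_*^2\Big)^{1/2}+\Theta^CT,\tag{A.3}$$
$$\sum_{t\in J}(h_t-\bar h_t)(x_t)^2\sigma_u^2(x_t)\lesssim(|J|+T)\,\frac{\delta H}{\rho}\,\|u\|_\infty^2.\tag{A.4}$$

**Proposition A.3 (Quadratic variation).** *Let $h,h'$ be the weights of rows $w,w'$, and put $\Gamma_{ww'}=w\Sigma_\infty w'^\top$. It is likely that, for all intervals $J$ in the stated ranges,*
$$\sum_{t\in J}(h_t^2\sigma^2)(x_t)\lesssim v(|J|+m_*),\qquad J\subset[t_1,n),\tag{A.5}$$
$$\Big|\sum_{t\in J}(h_th'_t\sigma^2)(x_t)-|J|\Gamma_{ww'}\Big|\lesssim v\big(m_*+\sqrt{m_*|J|}\big),\qquad J\subset(n_0,n-n_0).\tag{A.6}$$

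**Proposition A.4 (Martingale approximation).** *Let $n\ge3$, $p,N\le n$ and $b\ge\ell$. Let $Z\sim\mathcal N(0,\Gamma_0)$, where $\Gamma_0\succeq I_p/b$ has diagonal entries at most $1$. Let $\mathcal H_0\supset\dots\supset\mathcal H_N$ be $\sigma$-fields. Suppose $D_k\in\mathbb R^p$ is $\mathcal H_{k-1}$-measurable, $U_k$ is a random matrix, all their entries are bounded by $n^5$, and*
$$\mathbb E[D_k\mid\mathcal H_k]=0,\qquad\mathbb E[D_kD_k^\top-U_k\mid\mathcal H_k]=0 .$$
*Let $\mathcal K$ be a deterministic set of indices with $|\mathcal K\cap[1,j]|\le b\sqrt j$ for all $j$. Suppose that, on an event $\Omega$ of probability at least $1-n^{-20}$, every interval $I\subset[1,N]$ satisfies*
$$\Big\|\sum_{k\in I}D_k\Big\|_\infty\le b\sqrt{|I|},\qquad\Big\|\sum_{k\in I}(U_k-\Gamma_0)\Big\|_{\max}\le b\big(\sqrt{|I|}+|I\cap\mathcal K|\big),$$
*where $\|\cdot\|_{\max}$ is the largest absolute entry. Then $S=\sum_kD_k$ satisfies*
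$$d_{\mathcal R}(S/\sqrt N,Z)\le b^CN^{-1/2},\qquad W_1(S/\sqrt N,Z)\le(pb)^CN^{-1/2}.$$

*Proof of Theorem 3.1.* Stack the weights $h_t(x_t)$ of the $p$ rows into $\mathbf h_t\in\mathbb R^p$, and define $\bar{\mathbf h}_t$ likewise. By Lemma A.6, the vectors $\mathbf h_t\xi_t$ are reverse martingale differences.

By (A.2) and $|\xi_t|\le H$, their entries are at most $14H^2/\rho\le14\sqrt{m_*v}$. Apply Lemma A.7 with (A.5), and then with (A.4) for $u=Q^\star$. Since $n_0\delta\bar v\lesssim m_*v$, it is likely that, for all intervals $J\subset[t_1,n)$,
$$\Big\|\sum_{t\in J}\mathbf h_t\xi_t\Big\|_\infty\lesssim\sqrt{v(|J|+m_*)},\qquad\Big\|\sum_{t=t_1}^{n_0-m}(\mathbf h_t-\bar{\mathbf h}_t)\xi_t\Big\|_\infty\lesssim\sqrt{m_*v}.\tag{A.7}$$

Let $N=\lfloor(n-1-n_0)/m_*\rfloor\asymp\epsilon^{-2}$ and $J_k=(n_0+(k-1)m_*,\,n_0+km_*]$. Put
$$D_k=\frac{1}{\sqrt{m_*v}}\sum_{t\in J_k}\mathbf h_t\xi_t,\qquad U_k=\frac1{m_*v}\sum_{t\in J_k}\mathbf h_t\mathbf h_t^\top\sigma^2(x_t),\qquad\mathcal H_k=\mathcal G_{n_0+km_*}.$$
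The entries are always at most $n^5$, because $\|g_t\|_1\le n$ and $m_*v\ge1$.

Let $\mathcal K$ consist of the $k\le N$ with $J_k\not\subset(n_0,n-n_0)$. It is a terminal segment of length $\lesssim\sqrt N$, so $|\mathcal K\cap[1,j]|\le j|\mathcal K|/N\lesssim\sqrt j$ for $j\le N$. By (A.5)–(A.7), Proposition A.4 applies with $\Gamma_0=\Gamma/v$ and $b\lesssim\chi$.

Define
$$Y_1=\frac1{\sqrt N}\sum_kD_k,\qquad Y_2=\frac1{\sqrt{Nm_*v}}\sum_{t=t_1}^{n_0-m}\bar{\mathbf h}_t\xi_t .$$
By (A.7), it is likely that $\|Y_1\|_\infty\lesssim1$ and $\|Y_2\|_\infty\lesssim\sqrt\epsilon$. The times in $[t_1,n)$ used by neither sum form two intervals of length $\lesssim m_*$. Also $|\sqrt{nNm_*}/(n-n_0)-1|\lesssim\epsilon$. Proposition A.1 and (A.7) therefore make it likely that
$$\|FX_n/\sqrt v-Y_1-Y_2\|_\infty\lesssim\epsilon.\tag{A.8}$$
These vectors are bounded by a fixed power of $n$, so the exceptional events contribute negligibly to either distance.

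The vector $Y_1$ depends only on $(\omega_t)_{t>n_0}$, and $Y_2$ only on $(\omega_t)_{t\le n_0-m}$. By Lemma A.9(ii), we may treat them as independent. Proposition A.4 then lets us replace $Y_1$ by an independent $Z\sim\mathcal N(0,\Gamma/v)$. The cost is $(\chi\ell)^C\epsilon$ in $d_{\mathcal R}$ and $(p\chi\ell)^C\epsilon$ in $W_1$.

We have $\mathbb EY_2=0$ and $\mathbb E\|Y_2\|_\infty^2\lesssim\epsilon$. For a test function $f$, expand $y\mapsto\mathbb Ef(Z+y)$ to second order and use Lemma A.11. This removes $Y_2$ at a cost of the same form. The remainder (A.8) has such a cost too, by Lemma A.11(i) for $d_{\mathcal R}$ and directly for $W_1$. Rescaling by $\sqrt v$ finishes the proof. ∎

### A.1 Proof of Proposition A.1

Couple the actual and stationary trajectories so that agreement from time $m/2$ onward is likely. On the event of Lemma A.9(i), every pair is visited in $[m/2,m)$. From time $m$, the algorithm is then driven by $(\omega_t)$.

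Put $e_m=0$ and $e_{t+1}=e_t+\alpha_{x_t}(\xi_t-e_t(x_t))\mathbf u_{x_t}$. Each coordinate of $e_t$ has the form $\sum_sc_s\xi_s$, where $c_s\in[0,\alpha]$ is $\mathcal G_s$-measurable and $\sum_sc_s\le1$. By Lemma A.7, it is likely that $\max_{t\le n}\|e_t\|_\infty\lesssim H\sqrt\alpha$. This is at most $\kappa/(8H)$.

The sequence $\Delta_t-e_t$ satisfies the hypothesis of Lemma A.10 with $a=\kappa/(8H)$. Hence
$$\|\Delta_t\|_\infty\le\kappa/4+2He^{-(t-m)/(6L)}<\kappa/2,\qquad t_1\le t\le n .$$
At these times $\pi^\star$ is greedy, so $\Delta_{t+1}=B_t\Delta_t+\alpha_{x_t}\xi_t\mathbf u_{x_t}$. By (3.2),
$$g_{t+1}\Delta_{t+1}=g_t\Delta_t-\mathbf 1\{t>n_0\}w\Delta_t+h_t(x_t)\xi_t .$$
After summation, the difference in the proposition is $g_{t_1}\Delta_{t_1}$. By (A.14), its absolute value is at most $2nHe^{-(n_0-t_1)/(6L)}\le1$. ∎

### A.2 Proof of Proposition A.2

The pathwise estimates below hold on the event of Lemma A.9(i).

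**Size and oscillation.** Summing (A.14) gives $\|g_t\|_1\le2(1+6L)\le14L$. Since $\alpha L=H/\rho$, this proves (A.2).

Let $I$ be an interval of length at most $3m$, and put $O=\sum_{t\in I}h_t(x_t)$. By (3.2), $\sum_{t\in I}\|g_t-g_{t+1}\|_1\le3m+2O$. As $m\le L$, it follows that
$$\sum_x\max_{t\in I}g_{t+1}(x)\le17L+2O .$$
The stepsizes applied to any one pair during $I$ sum to at most $5\Lambda\eta m\preccurlyeq\delta$, which is at most $1/4$. Thus $O\le5\Lambda\eta m(17L+2O)$, and so $O\preccurlyeq\delta L=T$. Also $\|\bar g_t-\bar g_{t+1}\|_1\le1+2H$. Consequently
$$\sum_{t\in I}\|y_t-y_{t+1}\|_1\preccurlyeq T.\tag{A.9}$$

Following the perturbation method of [AMP00], write $y_t=y^{(0)}_t+y^{(1)}_t$, where
$$y^{(0)}_t=\sum_{s=t}^{n-1}\bar g_{s+1}(B_s-\Phi)\Phi^{s-t},\qquad y^{(1)}_t=\sum_{s=t}^{n-1}y_{s+1}(B_s-\Phi)\Phi^{s-t}.$$

**The leading term.** For a function $\phi$, put $\psi=(I-\gamma P^\star)\phi$ and
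$$\mathcal E(\phi)=\sum_{x,x'}\nu(x)P^\star(x,x')\{\phi(x)-\gamma\phi(x')\}^2 .$$
Since $\gamma\nu P^\star\le\nu$, expanding the square gives $\mathcal E(\phi)\le2\nu(\phi\psi)$. Jensen's inequality gives $\nu(\psi^2)\le\mathcal E(\phi)$. As $\beta_x\le1/2$,
$$g^\star(\phi^2)-g^\star\big((\Phi\phi)^2\big)=2\nu(\phi\psi)-\nu(\beta\psi^2)\ge\tfrac12\mathcal E(\phi).$$
Telescoping yields the energy inequality
$$\sum_{k\ge0}\mathcal E(\Phi^k\phi)\le2g^\star(\phi^2).\tag{A.10}$$

The vector $-y^{(0)}_t$ is the centered sum of the terms $\bar h_s(x_s)(\mathbf u_{x_s}-\gamma\mathbf u_{\hat x_s})^\top\Phi^{s-t}$. Each has seminorm at most $2H/\rho$. Write $\|z\|_*^2=\sum_j(z\phi_j)^2$, and apply (A.10) to each $\phi_j$. Because $\mu(x)\bar h_s(x)^2\le(H/\rho)\nu(x)$, the second moments of these terms sum to at most
$$\frac{2H}\rho\sum_xg^\star(x)\|\mathbf u_x^\top\|_*^2 .$$
Lemma A.8 now proves (A.3) for $y^{(0)}_t$.

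**The second-order term.** Fix a deterministic $R\le15L$. We claim that the following implication is likely:
$$\max_{t_1\le s\le n}\|y_s\|_2\le R\quad\Longrightarrow\quad\|y^{(1)}_t\|_*\preccurlyeq T+\sqrt\delta R.\tag{A.11}$$

Let $I_k=[t+km,t+(k+1)m)\cap[t,n)$ and $z_k=y_{\min\{t+(k+2)m,\,n\}}$. In block $I_k$, replace $y_{s+1}$ by $z_k$. By (A.9), the vector $o_k(x)=\max_{s\in I_k}|y_{s+1}(x)-z_k(x)|$ satisfies $\|o_k\|_1\preccurlyeq T$. The replacement changes the block sum, in $\ell_1$, by at most
$$2e^{-km/L}\sum_{s\in I_k}\Big\{\alpha_{x_s}o_k(x_s)+\sum_x\beta_xo_k(x)\Big\}\preccurlyeq\delta Te^{-km/L}.$$
Since $\sum_ke^{-km/L}\le2/\delta$, the total change is $\preccurlyeq T$.

It remains to bound $\sum_kW_k(z_k)$, where
$$W_k(z)=\sum_{s\in I_k}z(B_s-\Phi)\Phi^{s-t}.$$
For fixed $z$ with $\|z\|_2\le R$, this is the centered sum of terms with seminorm at most $2\alpha_{x_s}|z(x_s)|e^{-km/L}$. Their second moments sum to at most $4m\Lambda\eta\alpha R^2e^{-2km/L}$. By Lemma A.8, it is likely that
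$$\|W_k(z)\|_*\le b_k:=\Theta^C\delta Re^{-km/L}.$$
Let $\widetilde W_k(z)=W_k(z)\mathbf 1\{\|z\|_2\le R,\ \|W_k(z)\|_*\le b_k\}$. Its mean is negligible uniformly in $z$, because $W_k(z)$ is centered and polynomially bounded when $\|z\|_2\le R$.

Put $\mathcal F_k=\sigma(\omega_s:s\ge t+km)$, so that $z_k$ is $\mathcal F_{k+2}$-measurable. By Lemma A.9(ii), the conditional law of $(\omega_s)_{s\in I_k}$ given $\mathcal F_{k+2}$ has negligible expected total variation distance from its unconditional law. Hence the following two statements are likely for all $k$:

- $W_k(z_k)=\widetilde W_k(z_k)$ whenever $\|z_k\|_2\le R$;
- $\|\mathbb E[\widetilde W_k(z_k)\mid\mathcal F_{k+2}]\|_*\le1/n$.

After subtracting these conditional means, the even terms and the odd terms each form a reverse martingale difference sequence. Lemma A.7 bounds their sums by $C\ell(\sum_kb_k^2)^{1/2}\preccurlyeq\sqrt\delta R$. This proves (A.11).

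First apply (A.11) to the Euclidean norm with $R=15L$. Together with the bound on $y^{(0)}$, this gives $\max_s\|y_s\|_2\preccurlyeq\sqrt\delta L$. Then apply it to $\|\cdot\|_*$ with $R=\Theta^C\sqrt\delta L$. We obtain $\|y^{(1)}_t\|_*\preccurlyeq T$, which proves (A.3).

**Proof of (A.4).** We may assume $u\ne0$. Put $\varsigma=\sigma_u^2/\|u\|_\infty^2$. Then $0\le\varsigma\le1$, and $\nu\varsigma\le1$ by Lemma A.5. Use the seminorm
$$\|z\|_*^2=\frac1{\Lambda\eta\alpha}\sum_x\mu(x)\alpha_x^2\varsigma(x)z(x)^2\le\|z\|_2^2 .$$
An interval $I$ of length at most $m$ contains at most $3m\mu(x)/2$ visits to $x$. By (A.9), the coordinatewise maximum of $|y_{t+1}|$ over $t\in I$ also satisfies (A.3) in this seminorm. Therefore
$$\sum_{t\in I}\alpha_{x_t}^2y_{t+1}(x_t)^2\varsigma(x_t)\lesssim mT\alpha\,(\nu\varsigma+\Theta^C\eta T)\le2mT\alpha .$$
The last step uses $\eta T=\delta H$. Since $T\alpha=\delta H/\rho$, covering $J$ by such intervals proves (A.4). ∎

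### A.3 Proof of Proposition A.3

The function $f_0=h^\star h'^\star\sigma^2$ is nonnegative, and $\mu f_0=\Gamma_{ww'}\le v$. Thus $f_0\le v/\rho$. Since $\tau/\rho\le m_*$, Lemma A.8 gives
$$\Big|\sum_{t\in J}f_0(x_t)-|J|\Gamma_{ww'}\Big|\lesssim v\big(m_*+\sqrt{m_*|J|}\big).\tag{A.12}$$
By (A.4) with $u=Q^\star$,
$$\sum_{t\in J}\big((h_t-\bar h_t)^2\sigma^2\big)(x_t)\lesssim\epsilon v(|J|+m_*).\tag{A.13}$$
These two bounds and $\bar h_t\le h^\star$ prove (A.5).

Now let $J=[s,s')\subset(n_0,n-n_0)$. We may replace $\bar h_t$ by $h^\star$ with negligible error. Expand
$$hh'=h^\star h'^\star+(h-h^\star)(h'-h'^\star)+(h-h^\star)h'^\star+h^\star(h'-h'^\star).$$
The first term is covered by (A.12). The second is covered by (A.13) and Cauchy–Schwarz, because $\epsilon|J|\le\sqrt{m_*|J|}$. By symmetry, it remains to bound
$$\Xi=\sum_{t\in J}(h_t-h^\star)(x_t)f(x_t),\qquad f=h'^\star\sigma^2 .$$

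**Short intervals.** Suppose $|J|\le L$. By Cauchy–Schwarz, (A.12) and (A.13), we have $|\Xi|\lesssim\sqrt\epsilon\,v(|J|+m_*)$. This suffices, since $\epsilon|J|\le m_*$.

**Long intervals.** Suppose $|J|>L$, and put $u=Gf$. By Lemma A.5, $0\le u\le\bar v$. Moreover $wu=\mu f_0=\Gamma_{ww'}\le v$. Let $\zeta_t=\gamma\{u(\hat x_t)-P^\star u(x_t)\}$. Multiplying (3.2) by $u$ and summing gives
$$\sum_{t\in J}h_t(x_t)f(x_t)-|J|\Gamma_{ww'}=\sum_{t\in J}h_t(x_t)\zeta_t+(g_{s'}-g_s)u .$$

The sum on the right is a reverse martingale. Its increments are at most $14H\bar v/\rho\le14m_*v$. Lemma A.5 gives
$$\mu\big((h^\star)^2\sigma_u^2\big)\le\frac H\rho\,\nu\sigma_u^2\le\frac{2H}\rho\,\bar vv\le2m_*v^2 .$$
By Lemma A.9(i) and (A.4), its predictable variation is $\lesssim m_*v^2|J|$. Lemma A.7 bounds this martingale by the right side of (A.6).

The boundary term equals $(y_{s'}-y_s)u$ up to a negligible error. Since $\gamma P^\star u\le u$,
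$$\nu u=\sum_{j\ge0}w(\gamma P^\star)^ju\le\sum_{j\ge0}\min\{v,\gamma^j\bar v\}\lesssim Hv .$$
Thus $g^\star(u^2)\le\bar v\,\nu u/\eta\lesssim\bar vLv$. Apply (A.3) to the seminorm $|zu|/\bar v$. By (A.1),
$$|y_tu|\lesssim\sqrt{T\bar vLv}+\Theta^CT\bar v\le(1+\Theta^C\sqrt\epsilon)\,v\sqrt{m_*L}\le2v\sqrt{m_*|J|}.$$
Finally $h^\star f=f_0$, so (A.12) gives the required bound on $\Xi$. ∎

### A.4 Proof of Proposition A.4

We use Lindeberg's replacement with Gaussian smoothing and a self-bounding step, in the manner of [Bol82, Lop22]. See [RSUN26, WLKR26] for other martingale bounds over hyperrectangles. The random quadratic variation is handled by the dyadic argument familiar from Young integration. For a tensor, $\|\cdot\|_1$ denotes the sum of its absolute entries.

Fix an integer $j_0\ge1$ and a test function $f$, either a rectangle indicator or a $1$-Lipschitz function. Put
$$\phi_s(y)=\mathbb Ef(y+\sqrt sZ),\qquad S_k=\sum_{i>k}D_i,\qquad s_k=j_0+k-1,\qquad\Psi_k=\nabla^2\phi_{s_k}(S_k).$$
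Define $R_k$ by
$$\phi_{s_k}(S_{k-1})-\phi_{s_k+1}(S_k)=\langle\nabla\phi_{s_k}(S_k),D_k\rangle+\tfrac12\langle\Psi_k,D_kD_k^\top-\Gamma_0\rangle+R_k .$$
Since $S_k$ is $\mathcal H_k$-measurable,
$$\mathbb E\phi_{j_0}(S)-\phi_{j_0+N}(0)=\mathbb E\sum_kE_k,\qquad E_k=\tfrac12\langle\Psi_k,U_k-\Gamma_0\rangle+R_k .$$
By Taylor's formula, the heat equation $\partial_s\phi_s=\frac12\langle\Gamma_0,\nabla^2\phi_s\rangle$ and Lemma A.11, we always have $|E_k|\le b^Cn^{15}$. For Lipschitz $f$ there is an extra factor $p^C$. The contribution of $\Omega^c$ is therefore within the claimed bounds.

**A pathwise estimate.** For $j=j_0,2j_0,4j_0,\dots$, let $\mathcal I_j=\{k\in[1,N]:j\le s_k<2j\}$. At most $Cb$ of these sets are nonempty. Put
$$a_r(j)=\sup\{\|\nabla^r\phi_s(y)\|_1:\ j\le s\le2j,\ \|y-S\|_\infty\le b\sqrt{2j}\}.$$
On $\Omega$, the points $S_{k-1}$ and $S_k$ lie in this ball for all $k\in\mathcal I_j$. Hence, for $k,k'\in\mathcal I_j$,
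$$|R_k|\le b^3(a_3+a_4),\qquad\|\Psi_k-\Psi_{k'}\|_1\le b(a_3+\sqrt j\,a_4)\sqrt{|k-k'|}.$$

Bisect $\mathcal I_j$ repeatedly until only singletons remain. For an interval $I$ in this tree, let $I^+$ be its parent. Let $\Psi_I$ be the value of $\Psi_k$ at the left endpoint of $I$, and let $U_I=\sum_{k\in I}(U_k-\Gamma_0)$. Telescoping along each branch gives
$$\sum_{k\in\mathcal I_j}\langle\Psi_k,U_k-\Gamma_0\rangle=\langle\Psi_{\mathcal I_j},U_{\mathcal I_j}\rangle+\sum_{I\ne\mathcal I_j}\langle\Psi_I-\Psi_{I^+},U_I\rangle .$$
We have $|I^+|\le3|I|$, and there are at most $Cb$ levels. On each level,
$$\sum_I\sqrt{|I|}\big(\sqrt{|I|}+|I\cap\mathcal K|\big)\le j+\sqrt j\cdot b\sqrt{2j}.$$
Also $\|U_{\mathcal I_j}\|_{\max}\le b^C\sqrt j$. Consequently, on $\Omega$,
$$\Big|\sum_{k\in\mathcal I_j}E_k\Big|\le b^C\big\{\sqrt j\,a_2(j)+j\,a_3(j)+j^{3/2}a_4(j)\big\}.$$

**Wasserstein distance.** Take $j_0=1$. By Lemma A.11(iii), each set $\mathcal I_j$ contributes at most $(pb)^C$. Removing the smoothing costs at most $2\sqrt p$. Dividing by $\sqrt N$ proves the claim.

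**Hyperrectangles.** Let $f=\mathbf 1_A$ and $\mathsf d=d_{\mathcal R}(S,\sqrt NZ)$. Lemma A.11(ii) gives $a_r(j)\le b^Cj^{-r/2}$ for $r\le4$.

Suppose the maximum-norm distance from $S$ to $\partial A$ exceeds $Cb\sqrt j$. For $y,s$ as in the definition of $a_r(j)$, we then have $f(y+\sqrt sZ)=f(y)$ outside an event of probability $n^{-20}$. Gaussian integration by parts and Cauchy–Schwarz give $a_r(j)\le p^4b^Cj^{-r/2}n^{-10}$.

The set of points within $Cb\sqrt j$ of $\partial A$ is a difference of two rectangles. By Lemma A.11(i), $S$ lies in it with probability at most $2\mathsf d+b^C\sqrt{j/N}$. Summing over $j$, we get
$$|\mathbb E\phi_{j_0}(S)-\phi_{j_0+N}(0)|\le b^C\big(\mathsf d/\sqrt{j_0}+N^{-1/2}\big).$$
Smoothing moves either vector by at most $Cb\sqrt{j_0}$, outside an event of probability $n^{-20}$. Enlarging or shrinking $A$ and using Lemma A.11(i) again gives
$$\mathsf d\le b^{C_1}\big(\mathsf d/\sqrt{j_0}+\sqrt{j_0/N}\big),$$
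where $C_1$ does not depend on $j_0$. The choice $j_0=\lceil4b^{2C_1}\rceil$ completes the proof. ∎

### A.5 Supporting Lemmas

The first lemma is a form of the total variance bound of [AMK13].

**Lemma A.5.** *If $f\ge0$ and $u=Gf$, then $G\sigma_u^2\le\min\{\|u\|_\infty^2,\ 2\|u\|_\infty u\}$. In particular, $G\sigma^2\le H^2$, and $w\Sigma_\infty w^\top\le\bar v$ for every probability vector $w$.*

*Proof.* We have
$$\sigma_u^2=\gamma^2P^\star(u^2)-(u-f)^2\le-(I-\gamma P^\star)(u^2)+2\|u\|_\infty f .$$
Applying the nonnegative matrix $G$ gives $G\sigma_u^2\le2\|u\|_\infty u-u^2$, which proves the first claim. Finally, $w\Sigma_\infty w^\top=\nu(h^\star\sigma^2)\le(H/\rho)H^2$. ∎

On the stationary trajectory, let $\mathsf e_t(x)=x_{i+1}$, where $i$ is the last time before $t$ with $x_i=x$. Thus $\hat s_t$ is the state component of $\mathsf e_t(x_t)$. Define
$$\mathcal G_t=\sigma\big((x_i)_{i\ge t},\ (\mathsf e_t(x))_{x\ne x_t}\big).$$
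The invariant measure in the next proof is the known unicycle measure [AT89, CGLL18, KLS24].

**Lemma A.6.** *The $\sigma$-fields $\mathcal G_t$ decrease, $\omega_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbb P(\hat s_t=s\mid\mathcal G_t)=P(s\mid x_t)$.*

*Proof.* The map $\mathsf e_{t+1}$ agrees with $\mathsf e_t$ off $x_t$ and sends $x_t$ to $x_{t+1}$. It is therefore $\mathcal G_t$-measurable, which proves the first two claims.

The process $(x_t,\mathsf e_t)$ is a Markov chain. Call $(x,\mathsf e)$ *rooted* if iterating $\mathsf e$ from any pair eventually reaches $x$. This property does not involve $\mathsf e(x)$, and transitions preserve it. Give a rooted configuration the weight $\prod_zK(z,\mathsf e(z))$. The total weight is positive by irreducibility.

Let $(x',\mathsf e')$ be rooted. Then $x'$ lies on the unique cycle of $\mathsf e'$. In a rooted predecessor $(x,\mathsf e)$, the pair $x$ must be the one preceding $x'$ on that cycle. The map $\mathsf e$ agrees with $\mathsf e'$ off $x$, and $\mathsf e(x)$ is arbitrary. The total weight flowing into $(x',\mathsf e')$ is thus
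$$K(x,x')\prod_{z\ne x}K(z,\mathsf e'(z)),$$
which is its own weight. So the weights are invariant.

In a two-sided stationary chain with this law, every pair has been visited in the past. Its second component is therefore the last-exit map, and this law is the law of $(x_t,\mathsf e_t)$. By the product form, $\mathsf e_t(x_t)$ has law $K(x_t,\cdot)$ given $x_t$ and the other exits. By the Markov property, conditioning also on $(x_i)_{i>t}$ changes nothing. ∎

**Lemma A.7 ([Pin94, Theorem 3.4], applied to a stopped martingale).** *Let $d_j$ be martingale differences in a Hilbert space, with $\|d_j\|\le a_j$ for predictable $a_j$. For all $a,s,z>0$,*
$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|>C(\sqrt{sz}+az),\ \max_ja_j\le a,\ \sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\le s\Big)\le2e^{-z}.$$

**Lemma A.8.** *Let $J$ be an interval of length at most $n$. Let $\psi_t$ be deterministic Hilbert-valued functions with $\|\psi_t\|\le a$ and $\sum_{t\in J}\mathbb E\|\psi_t(\omega_t)\|^2\le s$. It is likely that*
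$$\Big\|\sum_{t\in J}\{\psi_t(\omega_t)-\mathbb E\psi_t(\omega_t)\}\Big\|\lesssim\sqrt{\tau s}+\tau a .$$

*Proof.* First suppose that $\psi_t$ depends only on $x_t$. Cut $J$ into blocks of length $k=\lceil C\tau\ell\rceil$. Since $\|K^k(x,\cdot)-\mu\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}$, the even blocks are within negligible total variation of independent blocks, and so are the odd blocks.

Each centered block sum is bounded by $2ka$. By Cauchy–Schwarz, their second moments sum to at most $ks$. Lemma A.7 proves this case. In particular, for scalar functions $0\le f_t\le a$, it is likely that $\sum_tf_t(x_t)\lesssim\sum_t\mu f_t+\tau a$.

In general, Lemma A.6 shows that $\mathbb E[\psi_t(\omega_t)\mid\mathcal G_t]$ is a function of $x_t$, so the first case applies to it. The remainders are reverse martingale differences bounded by $2a$. By the scalar bound just proved, it is likely that their predictable variation is $\lesssim s+\tau a^2$. Apply Lemma A.7 once more. ∎

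**Lemma A.9.** *There is an even integer $m$ with $T\le m\lesssim T$ and the following properties.*

*(i) It is likely that every interval $J\subset[0,n)$ with $|J|\ge m/2$ contains between $\mu(x)|J|/2$ and $3\mu(x)|J|/2$ visits to each pair $x$.*

*(ii) For each $t$, the joint law of $(\omega_s)_{s\le t}$ and $(\omega_s)_{s\ge t+m}$ is within negligible total variation of the product of its marginals.*

*Proof.* Part (i) is Lemma A.8 applied to indicators.

For (ii), the first sequence is a function of $(x_s)_{s\le t}$. It is likely that every pair is visited in $[t+m/2,t+m)$. In that case the second sequence is determined by $(x_s)_{s\ge t+m/2}$. Mixing over the intervening $m/2$ steps proves the claim. ∎

**Lemma A.10.** *Work on the event of Lemma A.9(i). Suppose $z_{t+1}(x)=z_t(x)$ for $x\ne x_t$, and*
$$|z_{t+1}(x_t)|\le(1-\alpha_{x_t})|z_t(x_t)|+\alpha_{x_t}\gamma(\|z_t\|_\infty+a).$$
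*Then $\|z_t\|_\infty\le Ha+2\|z_s\|_\infty e^{-(t-s)/(6L)}$ for $0\le s\le t\le n$. In particular, in the maximum row-sum norm,*
$$\|B_{t-1}\cdots B_s\|_\infty\le2e^{-(t-s)/(6L)}.\tag{A.14}$$

*Proof.* Let $U=(\|z_s\|_\infty-Ha)_+$. Since $\gamma(H+1)\le H$, induction gives
$$|z_t(x)|\le Ha+\gamma U+(1-\gamma)U(1-\alpha_x)^{\#\{i\in[s,t):\,x_i=x\}}.$$
In $\lceil2/\eta\rceil\le3/\eta$ steps, the stepsizes applied to each pair sum to at least $1$. Over such an interval, $U$ shrinks by a factor $1-(1-e^{-1})/H\le e^{-1/(2H)}$. Iterating proves the first claim, and $a=0$ gives (A.14). ∎

**Lemma A.11.** *Let $Z\sim\mathcal N(0,\Gamma_0)$ with $\Gamma_0\succeq I_p/b$, and let $\phi_s(y)=\mathbb Ef(y+\sqrt sZ)$. Let $1\le r\le4$.*

*(i) For every rectangle $A$, the probability that $Z$ is within maximum-norm distance $a$ of $\partial A$ is at most $Ca\sqrt{b\log(2p)}$.*

*(ii) If $f$ is a rectangle indicator, then $\|\nabla^r\phi_s\|_1\le C(b\log(2p)/s)^{r/2}$.*

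*(iii) If $f$ is $1$-Lipschitz, then $\|\nabla^r\phi_s\|_1\le Cp^r(b/s)^{(r-1)/2}$.*

*Proof.* Part (i) is Nazarov's inequality [FK21, Lemma 2.1], applied to $(Z,-Z)$. For the other parts, write $Z$ as an $\mathcal N(0,I/b)$ vector plus an independent Gaussian vector, and condition on the latter. Then (ii) is [FK21, Lemma 2.3]. For (iii), put one derivative on $f$ and the others on the Gaussian density. ∎

## B Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* Let $\theta_0=v\rho/(100H^4)\le1/(100H)$, and consider $\theta\in[\theta_0/2,2\theta_0]$. All implied constants in this proof are universal.

**The instance.** The behavior policy resets with probability $1/3$, so $\tau=5$ is valid. The reset law gives each state mass at least $9\rho$, so $\min\mu\ge\rho$. The special states have total stationary mass $27\rho$. Hence $\mu_0:=\mu(x^\circ)\in[\rho,9\rho]$.

Consider the policy that stays at $\mathsf B$ and goes elsewhere. Put $b=1-\gamma^2+\gamma^2\theta\in[1/H,3/H]$. The value of this policy is $H$ at $\mathsf B$ and $H/2$ at the further states. At $\mathsf O$ it is
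$$q(\theta)=\frac H2+\frac{\gamma\theta H}{2b}\le0.51H,$$
and at $\mathsf A$ it is $1/2+\gamma q(\theta)$.

Relative to these values, staying outside $\mathsf B$ loses at least $1/2$, and going from $\mathsf B$ loses at least $H/4$. Resetting has value at most $\gamma(H/2+27\rho H/2)\le H/2-1/4$. So this policy is optimal, with gap at least $1/4$.

Among the pairs reachable from $x^\circ$ under this policy, only $x^\circ$ has a random transition. Also $G(x^\circ,x^\circ)=1/b$. Direct calculation gives
$$\Sigma_\infty(x^\circ,x^\circ)=\frac{q'(\theta)^2\theta(1-\theta)}{\mu_0},\qquad q'=\frac{\gamma(1+\gamma)}{2b^2},\qquad\frac{q''}{q'}=-\frac{2\gamma^2}b,\qquad\Big|\frac{q'''}{q'}\Big|\le6H^2 .$$
This variance lies in $[cv,v]$.

Merging $\mathsf A$ and $\mathsf B$ gives a Markov chain whose law does not depend on $\theta$. In particular, $\mu_0$ does not depend on $\theta$. Start every instance from the stationary law at $\theta_0$, so that the merged chain is stationary.

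Let $N_\circ$ be the number of visits to $x^\circ$ before time $n$. Its mean is $\bar N=n\mu_0$. Because of the resets, the visit indicators have covariance at most $\frac13\mu_0(2/3)^{j-1}$ at lag $j\ge1$. Thus $\operatorname{Var}N_\circ\le3\bar N$. Given the merged path, the outcomes at $x^\circ$ are independent Bernoulli$(\theta)$ variables. The likelihood ratio between two instances depends only on these outcomes.

Choose
$$\theta_\pm=\theta_0(1\pm\lambda),\qquad\lambda=\sqrt{\frac{1-\theta_0}{\bar N\theta_0}}\asymp\frac{H^2}{\rho\sqrt{nv}} .$$
By hypothesis, $\lambda$ is smaller than any universal constant that we need.

**A testing risk.** For a pair $\mathsf P$ of laws with densities $p_\pm$ and for $k>0$, define
$$\mathcal B_k(\mathsf P)=\inf_\psi\{\mathbb E_+(1-\psi)^2+k\,\mathbb E_-\psi^2\}=\int\frac{kp_+p_-}{p_++kp_-}.$$
The minimizer is $\psi=p_+/(p_++kp_-)$. The identity $\operatorname{sech}(y/2)=\int e^{iuy}\operatorname{sech}(\pi u)\,du$ gives
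$$\mathcal B_k(\mathsf P)=\frac{\sqrt k}2\int_{\mathbb R}\frac{k^{-iu}\,\mathcal L_{\mathsf P}(u)}{\cosh\pi u}\,du,\qquad\mathcal L_{\mathsf P}(u)=\int p_+^{1/2+iu}p_-^{1/2-iu}.\tag{B.1}$$
Note that $|\mathcal L_{\mathsf P}|\le1$. Let $\mathsf P$ be the two laws of the data, and let $\mathsf G$ be the two targets $\mathcal N(q(\theta_\pm),v_\pm/n)$. We expand both transforms for $|u|\le\log(1/\lambda)$.

**The transform of the data.** With $z=2iu$,
$$(1+x)^{\frac{1+z}2}(1-x)^{\frac{1-z}2}=1+zx-\frac{1-z^2}2x^2-\frac{z(1-z^2)}6x^3+O\big((1+u^4)x^4\big).$$
The transform $\varphi(u)$ of one Bernoulli outcome is the mean of this expression when $x=\lambda$ with probability $\theta_0$ and $x=-\lambda\theta_0/(1-\theta_0)$ otherwise. Therefore
$$\bar N\log\varphi(u)=-\frac{1+4u^2}2(1+2iua)+O\big(\lambda^2(1+u^4)\big),\qquad a=\frac\lambda3\cdot\frac{1-2\theta_0}{1-\theta_0}.\tag{B.2}$$
We have $\mathcal L_{\mathsf P}=\mathbb E\varphi^{N_\circ}$ and $|\varphi|\le1$. A second-order expansion in $N_\circ$ gives
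$$|\mathcal L_{\mathsf P}-\varphi^{\bar N}|\le\tfrac12|\log\varphi|^2\operatorname{Var}N_\circ=O\big(\lambda^2(1+u^4)\big).$$

**The transform of the targets.** Center at $q(\theta_0)$ and divide by $q'(\theta_0)\theta_0\lambda\asymp\sqrt{v/n}$. The Gaussian means become $m_\pm=\pm1+O(\lambda)$, with $m_+-m_-=2+O(\lambda^2)$. The variances become $\varsigma_\pm^2=1\pm a'+O(\lambda^2)$, where
$$a'=3a+2\theta_0\lambda\,\frac{q''(\theta_0)}{q'(\theta_0)}.$$
For $s=1/2+iu$, Gaussian integration gives
$$\mathcal L_{\mathsf G}(u)=\frac{\varsigma_+^{1-s}\varsigma_-^{s}}{\sqrt{s\varsigma_-^2+(1-s)\varsigma_+^2}}\exp\left\{-\frac{s(1-s)(m_+-m_-)^2}{2\{s\varsigma_-^2+(1-s)\varsigma_+^2\}}\right\}.$$
The prefactor is $1+O(\lambda^2(1+u^2))$. Hence $\log\mathcal L_{\mathsf G}$ has the expansion (B.2) with $a'$ in place of $a$. Since $\theta_0H\le1/100$,
$$a'-a\ge\lambda\left(\tfrac23\cdot0.98-0.04\right)\ge\lambda/2 .$$

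**Comparison.** The two expansions give
$$\mathcal L_{\mathsf P}(u)-\mathcal L_{\mathsf G}(u)=iu(1+4u^2)e^{-(1+4u^2)/2}(a'-a)+O\big(\lambda^2(1+u^6)\big).$$
The range $|u|>\log(1/\lambda)$ contributes $O(\lambda^2)$ to (B.1). For fixed $k$, we obtain
$$\mathcal B_k(\mathsf P)-\mathcal B_k(\mathsf G)=\frac{\sqrt k}2(a'-a)\int_{\mathbb R}u\sin(u\log k)\,\frac{(1+4u^2)e^{-(1+4u^2)/2}}{\cosh\pi u}\,du+O(\lambda^2).$$
As a function of $\log k$, the integral vanishes at zero and has positive derivative there. Fix a universal $k>1$ at which it is positive. Then
$$\mathcal B_k(\mathsf P)-\mathcal B_k(\mathsf G)\ge c\lambda.\tag{B.3}$$

Let $\psi$ be the optimal test for $\mathsf G$. In the rescaled coordinate, $\psi=1/(1+e^{-y})$, where $y$ is a polynomial of degree at most two with bounded coefficients. Thus $\psi^2$ and $(1-\psi)^2$ have total variation at most $2$. They are also $C$-Lipschitz, because $|y'|^2\le C(1+|y|)$ and $|\psi'|\le|y'|e^{-|y|}$.

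Use $\psi(\hat q)$ as a test for $\mathsf P$. Its risk is at least $\mathcal B_k(\mathsf P)$. That risk differs from $\mathcal B_k(\mathsf G)$ by at most $C$ times the larger $d_{\mathcal R}$ error in the theorem. It also differs from $\mathcal B_k(\mathsf G)$ by at most $C/\sqrt v$ times the larger $W_1$ error. Both lower bounds now follow from (B.3). ∎

*Proof of Theorem 4.1.* Use the same MDP, with reset parameter $\min\{1/(54H),1/(3d)\}$ in place of $\rho$, and take $\theta_0=v/(100H^4d)$. The values and the gap are unchanged. Now $\mu_0=1/d$, and $N_\circ=n/d$ is deterministic. Samples from the other pairs have laws that do not depend on $\theta$. The preceding argument therefore applies with $\lambda\asymp H^2d/\sqrt{nv}$. ∎
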